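# A Short Self-Contained Proof of Exactness and Linear Convergence for the Privacy-Preserving Finite-Time Push-Sum Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of a sum of private costs over a directed graph. Chen, Jiang, Charalambous and Shi showed that their push-sum protocol PrFTPS returns an exact average in finite time and that the gradient method built on it converges linearly. Their proof relies on the Perron–Frobenius limit, the final value theorem, a specially constructed matrix norm, and cited results on Hankel matrices and distributed termination. We prove the theorem without these tools. One identity on the zero-sum hyperplane shows that the output, the rank test and the stopping rule are correct. A second identity reduces linear convergence to a scalar inequality. The argument also extends the stepsize range from $(0,1/(\mu+L))$ to the optimal range $(0,2/L)$.

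**Index Terms.** Distributed optimization, finite-time consensus, push-sum, state decomposition.

## I. INTRODUCTION

We study $n$ agents that communicate over a directed graph (digraph) in order to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x), \tag{1}$$

where agent $i$ alone knows $f_i$. If the agents can average their gradients exactly, they can imitate centralized gradient descent.

Push-sum, due to Kempe et al. [2], reaches the average asymptotically. Sundaram and Hadjicostis [3], [4] showed that a node can recover the consensus value as a linear combination of finitely many of its own values, and interpreted this as an observability property. Yuan et al. [5], [6] obtained the coefficients from a rank test on Hankel matrices. Charalambous et al. [7] applied the test to averaging over digraphs. Charalambous and Hadjicostis [8] noticed that the test also bounds a node's eccentricity, and used this to design a stopping rule. Jiang and Charalambous [9] combined finite-time averaging with gradient descent.

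To hide the agents' data, Wang [10] split each state into a public and a hidden part, and Chen et al. [11] adapted this device to digraphs. Chen, Jiang, Charalambous and Shi [1] joined the two lines of work in the algorithms PrFTPS and PrFTPS-GD. Their main theorem [1, Theorem 1] states that the first is exact and the second converges linearly.

In [1], exactness is proved by evaluating the limit of the iteration twice, by Perron–Frobenius theory and by the $\mathcal Z$-transform. The rank test and the stopping rule are taken from [5] and [8]. The accounts of finite-time averaging in [12] and [13] also go through the $\mathcal Z$-transform. Linear convergence is proved in [1] with a left Perron vector, a matrix norm from [14] and a two-dimensional comparison system.

Our contributions are the following.

1. We prove exactness without taking a limit (**Theorem 1, part 1**). The single identity (8) yields the output formula, the rank test and the stopping rule.
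2. We prove linear convergence from the scalar inequality (12), using only Euclidean distances (**Theorem 1, part 2**). The conditions on the stepsize and the mixing matrix cannot be weakened.
3. For completeness, we also derive the privacy guarantee of [1] (**Theorem 2**). Here the idea is that of [1], [10], [11], with the two cases of [1] merged.

Beyond linear algebra and calculus, the only fact used without proof is that the zero set of a nonzero real polynomial has Lebesgue measure zero.

*Notations:* The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. The zero-sum hyperplane is $H=\{u\in\mathbb R^{2n}:\mathbf 1^\top u=0\}$. "Almost every" refers to Lebesgue measure.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network and Cost Model

The agents are the nodes $1,\dots,n$ of a digraph $\mathcal G$. Node $i$ receives from the set $N_i^-$ and sends to the set $N_i^+$, neither of which contains $i$. As in [1], communication is synchronous and arithmetic is exact.

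**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** There are constants $0<\mu\le L$ such that, for all $i$ and all $x,y\in\mathbb R^d$,

$$\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|.$$

We write $x^\star$ for the minimizer of (1), so that $\sum_i\nabla f_i(x^\star)=0$.

### B. Adversary Model

A coalition of *honest-but-curious* nodes sees its members' substates and weights. It also sees the weights and transmitted values on links entering the coalition. An *eavesdropper* sees the weights and transmitted values on the links that it taps.

**Definition 1** ([1], [11]). A quantity is *private* if the set of its values compatible with the adversary's observations has infinite diameter.

## III. MAIN RESULTS

We first restate the two algorithms of [1] in lighter notation, and then analyze them.

### A. The Finite-Time Push-Sum Algorithm

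Node $i$ has an input $s_i\in\mathbb R$. For $l=1,2$, it keeps a transmitted substate $z^\alpha_{i,l}$ and a hidden substate $z^\beta_{i,l}$. It chooses real *free parameters* $\xi_i$, $a_i$ and $p_{ji}$ ($j\in N_i^+$), puts $p_{ii}=1-a_i-\sum_{j\in N_i^+}p_{ji}$, and starts from

$$z^\alpha_{i,1}(0)=\xi_i,\quad z^\beta_{i,1}(0)=2s_i-\xi_i,\quad z^\alpha_{i,2}(0)=0,\quad z^\beta_{i,2}(0)=2.$$

The first round is

$$z^\alpha_{i,l}(1)=\sum_{j\in N_i^-\cup\{i\}}p_{ij}z^\alpha_{j,l}(0)+z^\beta_{i,l}(0),\qquad z^\beta_{i,l}(1)=a_iz^\alpha_{i,l}(0).$$

Let $z_l(k)\in\mathbb R^{2n}$ list the $n$ transmitted substates followed by the $n$ hidden ones. Substituting the initial values gives

$$
\begin{aligned}
z_1(1)&=2\sum_{i=1}^n s_ie_i+\sum_{i=1}^n\xi_i\Big[a_i(e_{n+i}-e_i)+\sum_{j\in N_i^+}p_{ji}(e_j-e_i)\Big],\\
z_2(1)&=2\sum_{i=1}^n e_i.
\end{aligned}\tag{2}
$$

The later rounds use fixed weights:

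$$z_l(k+1)=Pz_l(k),\qquad k\ge1. \tag{3}$$

For $i\le n$, column $i$ of $P$ has the entry $1/(2+|N_i^+|)$ in the rows $N_i^+\cup\{i,n+i\}$, and column $n+i$ has the entry $1/2$ in the rows $i$ and $n+i$. All other entries are zero. Thus $\mathbf 1^\top P=\mathbf 1^\top$.

*Rank test.* After round $2m+2$, node $j$ can form the Hankel matrices

$$\Gamma_{j,l}(m)=\big[z^\alpha_{j,l}(g+h+2)-z^\alpha_{j,l}(g+h+1)\big]_{g,h=0}^{m},\qquad l=1,2. \tag{4}$$

It takes $D_j$ to be the least $m\ge0$ for which both are singular, and stores a nonzero vector $(b_{j,0},\dots,b_{j,D_j})$ in their common kernel.

*Stopping rule.* Let $c_j^o=2D_j+3$ and $c_j(k)=\min\{k,c_j^o\}$. Starting from $\theta_j(0)=0$, node $j$ computes

$$\theta_j(k+1)=\max_{i\in N_j^-\cup\{j\}}\max\{\theta_i(k),c_i(k)\}. \tag{5}$$

It stops at the first round $k_j$ at which $\theta_j$ has been unchanged for $c_j^o$ consecutive steps.

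> **Algorithm 1** (PrFTPS [1]), call number $t$, at node $j$.
>
> 1. If $t=0$, run (2)–(3) with the rank test and the stopping rule. Store $\hat D_j=(k_j-2D_j-2)/2-1$.
> 2. If $t\ge1$, run (2)–(3) for the rounds $k\le\hat D_j+2$, keeping the stored kernel vector.
> 3. Output
> $$\hat s_j=\frac{\sum_{k=0}^{D_j}b_{j,k}\,z^\alpha_{j,1}(k+1)}{\sum_{k=0}^{D_j}b_{j,k}\,z^\alpha_{j,2}(k+1)}. \tag{6}$$

Vector inputs are processed coordinate by coordinate, each coordinate with its own free parameters.

### B. The Gradient Algorithm

Let $W=[w_{ij}]$ be a row-stochastic matrix with $w_{ij}=0$ for $j\notin N_i^-\cup\{i\}$.

> **Algorithm 2** (PrFTPS-GD [1]). Start from arbitrary $x_i(0)\in\mathbb R^d$. For $t=0,1,\dots$, node $i$ calls Algorithm 1 with input $\nabla f_i(x_i(t))$, receives the output $y_i(t)$, and sets
> $$x_i(t+1)=\sum_{j=1}^n w_{ij}x_j(t)-\eta\,y_i(t). \tag{7}$$

**Assumption 3.** For some $N\ge1$ and $\delta\in(0,1)$, the matrix $W^N$ has a column whose entries are all at least $\delta$.

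**Remark 1.** Under the usual convention that $w_{ij}>0$ for $j\in N_i^-\cup\{i\}$, Assumption 3 follows from Assumption 1 with $N=n$. It is implicit in [1, Lemma 2], and Section IV shows that it is necessary for convergence.

### C. Convergence Analysis

We use two classical facts and include their proofs. The first is an elementary fragment of Perron's theory [15]. The second is the contraction property of a gradient step (compare [16, Lemma 10]).

**Lemma 1.** Under Assumption 1, $P$ fixes a vector $v$ with positive entries, and $(P-I)H=H$.

*Proof.* Since $\mathbf 1^\top(P-I)=0$, the matrix $P-I$ is singular and maps into $H$. Let $v\ne0$ be any vector in its kernel. The graph of $P$ is strongly connected and has all self-loops, so $P^{2n}$ has positive entries and unit column sums.

If $v$ had entries of both signs, the strict triangle inequality would give $\|v\|_1=\|P^{2n}v\|_1<\|v\|_1$. So we may take $v\ge0$, and then $v=P^{2n}v$ is positive. In particular $v\notin H$. Hence $P-I:H\to H$ is injective, and therefore onto. ∎

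**Lemma 2.** Under Assumption 2, for $\eta>0$, the map $T_i(x)=x-\eta\nabla f_i(x)$ is Lipschitz with constant $q=\max\{|1-\eta\mu|,|1-\eta L|\}$.

*Proof.* If $f_i$ is smooth, the Jacobian $I-\eta\nabla^2f_i$ is symmetric with eigenvalues in $[1-\eta L,1-\eta\mu]$, so its norm is at most $q$. In general, convolve $f_i$ with a smooth probability density supported in the ball of radius $\varepsilon$ about $0$. This preserves both inequalities of Assumption 2 and changes the gradient by at most $L\varepsilon$. Let $\varepsilon\to0$. ∎

**Theorem 1.** Let Assumption 1 hold, and fix any inputs for the first call of Algorithm 1. For almost every choice of the free parameters in that call, the following statements hold.

1. In the first call, and in every later call with arbitrary inputs and free parameters, each node $j$ stops and outputs $\hat s_j=\frac1n\sum_i s_i$.
2. If Assumptions 2 and 3 hold and $0<\eta<2/L$, then Algorithm 2 converges linearly. More precisely, the stacked iterate $\mathbf x(t)$ satisfies
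$$\|\mathbf x(t)-\mathbf 1\otimes x^\star\|\le K(1+t)\rho^t,\qquad \rho=\max\{q,(1-\delta)^{1/N}\}<1,$$
where $K$ does not depend on $t$.

The proof is given in Appendix A.

**Remark 2.** Since $1/(\mu+L)<2/L$, this contains [1, Theorem 1]. A null set is also excluded in [1], where the rank test is introduced in Section III-A. Section IV below shows that some exclusion is unavoidable. Here no input is excluded: parameters drawn from any joint density succeed with probability one.

**Remark 3.** The two proofs compare as follows.

| Claim | Tools in [1] | Tools here |
|---|---|---|
| The output is exact | Perron–Frobenius limit, $\mathcal Z$-transform, final value theorem | A row vector vanishing on $H$ is a multiple of $\mathbf 1^\top$, here nonzero by Lemma 1 |
| The rank test is correct | Cited from [5] | The same identity and one triangular determinant |
| Stopping is safe | Cited from [8] | The same identity and one two-sided bound |
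| Convergence is linear | Left Perron vector, adapted matrix norm, two cited gradient lemmas, $2\times2$ comparison system | Lemma 2, the diameter of the iterates, one scalar inequality |

That the disagreement between agents does not depend on the gradients was already used in [1]. Our bound on the disagreement is Doeblin's classical argument (see [15]).

### D. Privacy Analysis

**Theorem 2.** Suppose that all parameters $\xi_i$ are nonzero. Let the adversary be either

1. a coalition that omits node $j$ and at least one of its in- or out-neighbors, or
2. an eavesdropper that misses at least one link entering or leaving $j$.

Then $s_j$ is private in Algorithm 1, and $\nabla f_j(x)$ is private in Algorithm 2 for every $x$.

The proof is given in Appendix B. The condition $\xi_i\ne0$ is also used in [1], whose proof divides by these values.

## IV. EXAMPLES

The following examples show that the qualifications in Theorem 1 are needed.

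*The null set.* Take the cycle $1\to2\to\dots\to5\to1$ with inputs $(1,0,0,0,0)$. Choose $a_i=0$ and $p_{ji}=0$ for all $j\ne i$. In rounds $1$ to $4$, node $5$ holds the values $0,0,0,0$ for $l=1$ and $2,\frac43,\frac{11}9,\frac{65}{54}$ for $l=2$. The rank test returns $D_5=1$ and the kernel vector $(-\frac16,1)$. The output is $0$ instead of $\frac15$.

*The mixing matrix.* Appendix A shows that the differences $x_i(t)-x_j(t)$ are those of plain averaging with $W$. Convergence from every starting point therefore forces the differences between the rows of $W^t$ to tend to zero. The first row always has an entry of at least $1/n$, so $W^t$ has a positive column for large $t$. This is Assumption 3.

*The stepsize.* If $f_i(x)=\frac L2\|x\|^2$ and all agents start at the same point $x_0\neq0$, then $x_i(t)=(1-\eta L)^tx_0$. This does not tend to $x^\star=0$ when $\eta\ge2/L$.

## V. CONCLUSION AND FUTURE WORK

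The exactness of PrFTPS follows from linear algebra on the zero-sum hyperplane, and the linear convergence of PrFTPS-GD follows from one scalar recursion. The resulting proof is self-contained and covers every stepsize below $2/L$. It assumes exact arithmetic, and a natural next question is how rounding errors in the rank test affect the optimization error.

## APPENDIX

### A. Proof of Theorem 1

**1)** Fix a node $j$. Let $b(\tau)=\sum_{k=0}^Db_k\tau^k$ be a monic polynomial of least degree such that $e_j^\top b(P)$ vanishes on $H$. It exists because the powers of $P$ are linearly dependent, and $D\ge1$ because $e_j^\top$ does not vanish on $H$. We claim that

$$e_j^\top b(P)=\gamma\,\mathbf 1^\top\quad\text{with }\gamma\ne0. \tag{8}$$

Every row vector that vanishes on $H$ has the form $\gamma\mathbf 1^\top$. If $\gamma=0$, multiplying by the vector $v$ of Lemma 1 gives $b(1)v_j=0$, so $b(\tau)=\tilde b(\tau)(\tau-1)$. Then $e_j^\top\tilde b(P)$ vanishes on $(P-I)H=H$, contrary to minimality. This proves (8).

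We now draw three consequences from (8). For the moment, let all nodes run without stopping.

*The output.* By (3) and (8),

$$\sum_{k=0}^Db_k\,z^\alpha_{j,l}(k+1)=\gamma\,\mathbf 1^\top z_l(1).$$

By (2), the right side is $2\gamma\sum_is_i$ for $l=1$ and $2\gamma n$ for $l=2$. So (6), computed with any nonzero multiple of $(b_0,\dots,b_D)$, is the exact average for all inputs and all parameters.

*The rank test.* The $(g,h)$ entry of $\Gamma_{j,l}(m)$ is $e_j^\top P^{g+h}u_l$, where $u_l=(P-I)z_l(1)\in H$. Since

$$e_j^\top b(P)P^gu_l=\gamma\mathbf 1^\top u_l=0,$$

the vector $(b_0,\dots,b_D)$ lies in the kernels of both matrices $\Gamma_{j,l}(D)$.

Now let $0\le m<D$. By minimality, the functionals $e_j^\top P^k$, $0\le k\le m$, are linearly independent on $H$. So some $u\in H$ satisfies

$$e_j^\top P^ku=0\quad(k<m),\qquad e_j^\top P^mu=1.$$

Some choice of the free parameters gives $u_1=u$. Indeed, the vectors $e_{n+i}-e_i$ and $e_{i'}-e_i$ ($i'\in N_i^+$) in (2) span $H$, because they are the edge differences of a connected graph on $2n$ vertices. With all $\xi_i=1$, the vector $z_1(1)$ thus ranges over a translate of $H$, and $u_1$ ranges over $H$ by Lemma 1.

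For this choice, $\Gamma_{j,1}(m)$ has ones on its antidiagonal and zeros above it, so its determinant is $\pm1$. Hence $\det\Gamma_{j,1}(m)$ is a nonzero polynomial in the free parameters. Discard the zero sets of these finitely many polynomials, over all nodes, all such $m$ and all input coordinates.

For the remaining parameters, the rank test returns $D_j=D$. The kernel of $\Gamma_{j,1}(D)$ is one-dimensional, because its leading block $\Gamma_{j,1}(D-1)$ is invertible. So the stored vector is a nonzero multiple of $(b_0,\dots,b_D)$.

*The stopping rule.* By (8), no entry of $e_j^\top b(P)$ is zero. So for each node $i$ there is $k\le D_j$ with $[P^k]_{ji}>0$, and $\mathcal G$ contains a path from $i$ to $j$ of length at most $D_j$. Let $C=\max_ic_i^o$. Then

$$\min\{k-D_j,\,C\}\le\theta_j(k)\le\min\{k,\,C\}. \tag{9}$$

The upper bound is immediate from (5). The lower bound follows by applying (5) along such a path from a node with $c_i^o=C$.

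Thus $\theta_j$ is eventually constant, and $k_j$ is finite. Put $k'=k_j-c_j^o$. By (9) and the stopping rule,

$$\min\{k_j-D_j,\,C\}\le\theta_j(k_j)=\theta_j(k')\le k'<k_j-D_j.$$

The minimum must therefore be $C$, and $\theta_j(k')=C\le k'$.

So each node stops only after it has sent the final value $C$ to its out-neighbors. It also stops after round $C$, by which time all rank tests are complete. Stopping therefore changes no value of $\theta$ at a running node and no output.

Finally, $k_j\ge C+c_j^o$ gives $\hat D_j\ge(C-1)/2>\max_iD_i$. Every later call thus lasts long enough for all nodes to evaluate (6). This proves part 1.

**2)** By part 1, $y_i(t)=\frac1n\sum_j\nabla f_j(x_j(t))$ for every $i$. Define

$$R(t)=\max_i\|x_i(t)-x^\star\|,\qquad \Delta(t)=\max_{i,j}\|x_i(t)-x_j(t)\|.$$

We use twice that a finite set and its convex hull have the same diameter.

In (7), all agents subtract the same vector, and $W\mathbf 1=\mathbf 1$. So $\Delta(t)$ is the diameter of the points $\sum_j[W^t]_{ij}x_j(0)$, $1\le i\le n$. A row-stochastic matrix does not increase diameters. By Assumption 3, $W^N=\delta\mathbf 1e_r^\top+(1-\delta)B$ for some index $r$ and some row-stochastic $B$. The first term shifts all points equally, so $W^N$ multiplies diameters by at most $1-\delta$. Hence

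$$\Delta(t)\le(1-\delta)^{\lfloor t/N\rfloor}\Delta(0)\le\frac{\Delta(0)}{1-\delta}\,\rho^t. \tag{10}$$

Since $\frac1n\sum_jT_j(x^\star)=x^\star$, the update (7) can be written as

$$x_i(t+1)-x^\star=\frac1n\sum_j\big[T_j(x_j(t))-T_j(x^\star)\big]+\Big[\sum_jw_{ij}x_j(t)-\frac1n\sum_jx_j(t)\Big]. \tag{11}$$

The first term has norm at most $qR(t)$ by Lemma 2. The second is a difference of two points in the convex hull of the $x_j(t)$. Therefore

$$R(t+1)\le qR(t)+\Delta(t). \tag{12}$$

For $0<\eta<2/L$ we have $q\le\rho<1$. Induction with (10) and (12) gives

$$R(t)\le\rho^tR(0)+\frac{\Delta(0)}{1-\delta}\,t\rho^{t-1}.$$

Since $\|\mathbf x(t)-\mathbf 1\otimes x^\star\|\le\sqrt n\,R(t)$, part 2 follows. ∎

### B. Proof of Theorem 2

In both cases there is a link $i\to i'$, with $j\in\{i,i'\}$, such that the adversary sees none of $p_{i'i}$, $p_{ii}$, $z^\beta_{i,1}(0)$ and $z^\beta_{i',1}(0)$. For any $\kappa\in\mathbb R$, make the replacements

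$$s_i\to s_i+\kappa,\qquad s_{i'}\to s_{i'}-\kappa,\qquad p_{i'i}\to p_{i'i}+2\kappa/\xi_i.$$

Among the initial substates and weights, only the four unseen quantities change. By (2), $z_2(1)$ is unchanged, and $z_1(1)$ changes by $2\kappa(e_i-e_{i'})+2\kappa(e_{i'}-e_i)=0$. All later substates, counters and outputs are then the same. So every real value of $s_j$ is compatible with the observations.

For Algorithm 2, take any $\kappa\in\mathbb R^d$, add $\langle\kappa,x\rangle$ to $f_i(x)$, and subtract it from $f_{i'}(x)$. Assumption 2 still holds. Make the weight replacement above in every call and coordinate. By induction on $t$, all iterates and all observations are unchanged, while $\nabla f_j(x)$ shifts by $\pm\kappa$ at every $x$. ∎
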